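# Fast-Forwarding Gaussian Blurring Mean-Shift in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian blurring mean-shift (GBMS) with a fixed bandwidth can take exponentially many iterations to pass from one clustering to the next. Its standard acceleration, which merges nearly coincident points, makes the iterations cheaper but leaves their number unchanged. We ask how much GBMS can be accelerated without changing its result. (1) We prove that, over $T$ iterations on $N$ points, merging preserves $b$ bits of the result if it is done at a resolution of $\mathrm{poly}(N,b,\log T)$ bits. (2) We show that long runs can need $\Omega(N^2)$ bits, even on the line: for large even $N$, two points can come within $e^{-N^2/25}$ bandwidths of each other and later join different clusters. (3) By alternating merging with extrapolation in the iteration number, we compute the $T$th iterate of any rational dataset to $b$ bits in time polynomial in the input length, $b$ and $\log T$. (4) We obtain the whole trajectory and its limit to $b$ bits in time polynomial in the input length, $b$ and the diameter measured in bandwidths. These are worst-case guarantees, and we make no claim about practical running times.

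---

Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$ be a dataset of $N\ge2$ points in $\mathbb R^D$. Measure lengths in units of the bandwidth, so that $\sigma=1$, and let $L\ge1$ bound the diameter of $\mathbf X$. One iteration of *Gaussian blurring mean-shift* is the map

$$F(\mathbf X)_m=\sum_{n=1}^N p(n|m)\,\mathbf x_n,\qquad p(n|m)=\frac{w_{mn}}{d_m},\quad w_{mn}=e^{-\frac12|\mathbf x_m-\mathbf x_n|^2},\quad d_m=\sum_{n=1}^N w_{mn}.\tag{1}$$

We write $\mathbf X^{(\tau)}=F^\tau(\mathbf X)$ and $\|\mathbf X\|=\max_m|\mathbf x_m|$. Blurring mean-shift is due to Fukunaga and Hostetler (1975). Cheng (1995) showed that with this kernel all points tend to a common limit. Indeed, $p(n|m)\ge e^{-L^2/2}/N$, so each iteration multiplies the diameter by at most $1-e^{-L^2/2}$.

Carreira-Perpiñán (2006) turned GBMS into a clustering algorithm by distinguishing two phases. Points first gather into tight clusters (phase 1), which then drift slowly towards one another (phase 2). His algorithm stops at the start of phase 2. He also accelerated it by replacing points closer than a resolution $h$ (his `min_diff`) with one weighted point. This is exact for coincident points, and with $h>0$ it gave the same segmentations as GBMS in his experiments, 2 to 4 times faster.

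Phase 2 contains all the coarser clusterings of the data, but it is expensive to follow. Two points at distance $u$ approach each other by at most $2ue^{-u^2/2}$ per iteration. Starting from $u=L$, they need at least $e^{L^2/2}/(2eL^2)$ iterations merely to reach $u=L-1/L$, and merging does not help. The related method of diffusion condensation gets through such periods by doubling the bandwidth (Brugnone et al., 2019; Huguet et al., 2022), which changes the trajectory.

This suggests a question that does not seem to have been asked: *can the result of $T$ GBMS iterations be computed without performing anything close to $T$ of them?* There are two obstacles. Slow motion can be unstable, so the errors made in skipping iterations might grow exponentially with $T$. Also, a collapsed cluster can come apart again, so merges alone do not measure progress.

We show that a number of iterations polynomial in $N$, $\log T$ and the required number of bits suffices for every dataset, in every dimension. We first bound a quantity that we call the total activity of a run (section 1). It controls the growth of errors, and so gives a resolution at which merging is safe (section 2). An example shows that this resolution is nearly the best possible for data of diameter $\mathcal O(\sqrt{\log N})$ (section 3). We then show that phase 2 can be extrapolated over long intervals (section 4), and that the total activity also bounds the number of such intervals. This gives the algorithm of fig. 1 and our main result (section 5). Logarithms are natural unless marked, and implied constants are absolute.

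**A. One accelerated GBMS iteration, with resolution $h$**

```
X ← F(X)                                        to within h/16
link the points at distance < h
move each connected component to its mean       to within h/16
```

**B. Extrapolated GBMS, with horizon $T$ and $B$ bits**

```
h ← 2^(−B);  ν ← ⌈√(log₂ 2N)⌉;  τ ← 0
repeat, stopping as soon as τ = T               one round
  do B+1 iterations of A, adding 1 to τ for each
  find α with max(a(X),h) ≤ α ≤ 2 max(a(X),h)   eq. (2)
  if α ≤ 2^(−10) and distinct points are more than 1/4 apart
    n ← min(⌊2^(−14)/(να)⌋, T−τ)
    compute F(X), …, F^B(X)
    X ← P_B(n);  τ ← τ+n                        jump, eq. (8), to within h
```

*Figure 1.* Pseudocode. **A** is the step of Carreira-Perpiñán (2006) with the rounding made explicit. Coincident points are stored as one weighted point.

## 1. Total Activity of GBMS

We show that, however long GBMS runs, only a bounded number of its iterations involve substantial interaction between points. Define the *activity* of a dataset as

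$$a(\mathbf X)=\max_m\sum_n p(n|m)\,|\mathbf x_n-\mathbf x_m|^2.\tag{2}$$

In one iteration no point moves by more than $\sqrt{a(\mathbf X)}$. Fix a horizon $T\ge2$.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that every sequence $\mathbf X_0,\dots,\mathbf X_T$ with $\operatorname{diam}\mathbf X_0\le4L$ and $\|\mathbf X_{\tau+1}-F(\mathbf X_\tau)\|\le1/T$ satisfies*

$$\sum_{\tau<T}a(\mathbf X_\tau)\le A:=C\,N^2\min\bigl\{L,\;N\sqrt{\log NT}\bigr\}^4.\tag{3}$$

*Proof.* Since $d_m\ge1$, the activity is at most $Q=\sum_{m<n}w_{mn}|\mathbf x_m-\mathbf x_n|^2$, so it suffices to bound the sum of $Q$.

*Data in one ball.* Suppose that $\mathbf X_0$ lies in a ball of radius $R_0\ge1$ about the origin, and allow errors of $2/T$ per step. The sequence stays in the ball of radius $R=R_0+2$.

Consider one exact iteration in this ball, with primes marking the new quantities. Put $\mathbf v_m=\mathbf x'_m-\mathbf x_m$, $\mathbf V=(\mathbf v_m)$ and

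$$E=\sum_{m,n}w_{mn},\qquad M=\sum_m d_m|\mathbf x_m|^2,\qquad G=\sum_m d_m|\mathbf v_m|^2 .$$

Let $\mathbf W=(w_{mn})$ and $\mathbf D=\operatorname{diag}(d_m)$ act on the point index. Then $Q=\langle\mathbf X,(\mathbf D-\mathbf W)\mathbf X\rangle$ and $(\mathbf D-\mathbf W)\mathbf X=-\mathbf D\mathbf V$. Both $\mathbf W$ and the graph Laplacian $\mathbf D-\mathbf W$ are positive semidefinite. Hence

$$G\le Q,\qquad \sum_{m,n}w_{mn}|\mathbf v_m-\mathbf v_n|^2=2\langle\mathbf V,(\mathbf D-\mathbf W)\mathbf V\rangle\le2G .$$

We have $w'_{mn}=w_{mn}e^{-s_{mn}}\ge w_{mn}(1-s_{mn})$, where

$$s_{mn}=(\mathbf x_m-\mathbf x_n)\cdot(\mathbf v_m-\mathbf v_n)+\tfrac12|\mathbf v_m-\mathbf v_n|^2 .$$

Now $\sum w_{mn}s_{mn}\le-2G+G$, and the Cauchy–Schwarz inequality gives $\sum w_{mn}|s_{mn}|\le2\sqrt{QG}+G\le3\sqrt{QG}$. Therefore

$$E'-E\ge G,\qquad \sum_{m,n}(w'_{mn}-w_{mn})_+\le E'-E+3\sqrt{QG}.\tag{4}$$

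With the old degrees, $\sum d_m|\mathbf x'_m|^2=M-2Q+G\le M-Q$. Accounting for the change of degrees by (4),

$$M'\le M-Q+R^2(E'-E)+3R^2\sqrt{QG}\le M-\tfrac12Q+6R^4(E'-E).$$

So $\Phi=M-6R^4E$ falls by at least $Q/2$ in an exact iteration. On the ball, both $|\Phi|$ and its Lipschitz constant are $\mathcal O(N^2R^4)$. The errors add up to at most 2, so

$$\sum_{\tau<T}Q(\mathbf X_\tau)=\mathcal O(N^2R_0^4).\tag{5}$$

Taking $R_0=4L$ gives the first bound in (3).

*Arbitrary data.* Put $g=4\sqrt{\log NT}\ge4$ and centre a closed ball of radius $g$ at each point of $\mathbf X_0$. While two balls meet, replace them with a ball that contains both and whose radius is the sum of theirs. This ends with disjoint balls of radius at most $Ng$. Reduce each radius by $g$. The resulting balls still cover the points and are at least $2g$ apart, so they divide the points into groups.

Suppose inductively that at time $\tau$ each group is within $2\tau/T$ of its ball. Then each group has diameter at most $2Ng$, and different groups are at least $g$ apart. Ignoring the other groups changes the update of a point by at most

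$$N\sup_{r\ge g}(r+2Ng)e^{-r^2/2}\le3N^2(NT)^{-4}\le1/T,$$

where we used $r^2e^{-r^2/2}\le e^{-r^2/4}$ for $r\ge4$. Thus each group follows its own GBMS with error at most $2/T$. By convexity the induction continues.

We can now apply (5) to each group with $R_0=Ng$. The squares of the group sizes add up to at most $N^2$, and pairs from different groups contribute at most $TN^2(NT)^{-4}\le1$ in total. ∎

## 2. Error Propagation in GBMS

We show that the total activity bounds the amplification of errors. Call $\mathbf X_0,\dots,\mathbf X_T$ an *$\varepsilon$-run from $\mathbf X$* if $\|\mathbf X_0-\mathbf X\|\le\varepsilon$ and $\|\mathbf X_{\tau+1}-F(\mathbf X_\tau)\|\le\varepsilon$ for all $\tau<T$.

**Theorem 1.** *If $\varepsilon\le1/T$, every $\varepsilon$-run from $\mathbf X$ satisfies $\|\mathbf X_\tau-\mathbf X^{(\tau)}\|\le2T\varepsilon\,e^{2A}$ for all $\tau\le T$. In particular, for $b\ge1$, accelerated GBMS stays within $2^{-b}$ of GBMS for $T$ iterations if*

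$$h\le\frac{2^{-b}e^{-2A}}{2NT}.\tag{6}$$

*Proof.* The derivative of (1) in a direction $\boldsymbol\xi=(\boldsymbol\xi_n)$ is

$$\sum_n p(n|m)\,\boldsymbol\xi_n+\sum_n p(n|m)\,(\mathbf x_n-\mathbf x'_m)\,\bigl[(\mathbf x_n-\mathbf x_m)\cdot(\boldsymbol\xi_m-\boldsymbol\xi_n)\bigr].$$

The posterior second moment about the mean $\mathbf x'_m$ is at most that about $\mathbf x_m$. By the Cauchy–Schwarz inequality, the derivative of $F$ therefore has norm at most $1+2a(\mathbf X)$. By the chain rule and lemma 1, each $F^j$ with $j\le T$ is $e^{2A}$-Lipschitz on the convex set of datasets of diameter at most $4L$.

The run stays in this set, since its diameter is at most $L+2(T+1)\varepsilon\le4L$. The first claim follows from

$$\mathbf X_\tau-F^\tau(\mathbf X)=F^\tau(\mathbf X_0)-F^\tau(\mathbf X)+\sum_{j<\tau}\Bigl[F^{\tau-j-1}(\mathbf X_{j+1})-F^{\tau-j-1}(F(\mathbf X_j))\Bigr].$$

A connected component in fig. 1**A** has diameter at most $(N-1)h$. So accelerated GBMS is an $Nh$-run, rounding included, and (6) follows. ∎

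By (3), a resolution of $\mathcal O(b+N^6\log^2NT)$ bits is safe for every dataset. If $L=\mathcal O(\sqrt{\log N})$ and $T$ is polynomial in $N$, then $\mathcal O(b+N^2\log^2N)$ bits are enough.

## 3. Resolution Needed by Accelerated GBMS

We show that the last bound is within a factor $\log^2N$ of the truth for fixed $b$. The arithmetic in this section is exact.

**Theorem 2.** *For every sufficiently large even $N$ there is a dataset on the line, of diameter $\mathcal O(\sqrt{\log N})$, that contains two points at distance $\Theta(1/\log N)$ with the following properties.*

1. *Within $N^2$ iterations, GBMS brings the two points closer than $e^{-N^2/25}$.*
2. *For $N^2\le\tau\le N^3$, $\mathbf X^{(\tau)}$ consists of two clusters of diameter $o(1)$ at distance $\Theta(\sqrt{\log N})$, and the two points are in different clusters.*
3. *Accelerated GBMS with any $h\in[e^{-N^2/25},1]$ merges the two points permanently before iteration $N^2$.*

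*Proof.* Write $N=2K+2$. Place one point at each of $\pm x$ and $K$ points at each of $\pm y$, where $0<x<y$. This form persists, because the mean-shift map of a symmetric dataset on the line is odd and increasing. Put $\lambda=Ky^2e^{-y^2/2}$ and $\kappa=\lambda y^{-2}e^{-x^2/2}$. One iteration gives

$$x'=\frac{x(1-e^{-2x^2})+2\kappa y\sinh xy}{1+e^{-2x^2}+2\kappa\cosh xy},\qquad y-y'=\frac{2Kye^{-2y^2}+(y-x)e^{-(y-x)^2/2}+(y+x)e^{-(y+x)^2/2}}{K+Ke^{-2y^2}+e^{-(y-x)^2/2}+e^{-(y+x)^2/2}}.\tag{7}$$

Start from $x_0=1/\log K$ and the value $y_0\sim\sqrt{2\log K}$ at which $\lambda=\frac12$. As $y$ decreases, $\lambda$ increases, and $y=y_0-o(1)$ as long as $\lambda\le6$.

*Collapse and return.* While $x\le x_0$ and $\lambda\le6$, we have $xy=o(1)$ and $\kappa=o(1)$. Then (7) gives, uniformly,

$$x'=(\lambda+o(1))\,x,\qquad y-y'=(2+o(1))\frac{\lambda}{K^2y}.$$

The variable $\theta=1/\lambda$ satisfies $d\theta/dy=\theta(y-2/y)$, so it falls by $(2+o(1))/K^2$ per iteration. Summing the logarithms of the ratios $x'/x$ gives

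$$\log\frac{x}{x_0}=\frac{K^2}{2}\bigl(I(\theta)+o(1)\bigr),\qquad I(\theta)=-\int_\theta^2\log s\,ds .$$

The value $x$ decreases while $\theta\ge\frac32$, and $I$ is negative on $[\frac13,\frac32]$. So $x\le x_0$ until $\theta$ passes $\frac13$. When $\theta$ passes 1, we have $I(1)=1-2\log2<-0.38$ and hence $2x<e^{-N^2/25}$. This proves part 1. Up to that time $y-x>1$, so accelerated GBMS agrees with GBMS until it merges $\pm x$. This proves part 3.

Since $I(\frac15)>0$, the value $x$ exceeds $x_0$ before iteration $K^2$. When it first does so, $3\le\lambda\le5+o(1)$.

*Escape.* By (7), $y-y'=\mathcal O(1/K)$, so $\lambda$ stays in $[3,6]$ for the next $\log K$ iterations. Also

$$\frac1{x'}\le\frac{\coth xy}{y}+\frac1{\kappa y\sinh xy}.$$

For $x\le\frac12$, the first term is at most $1/y+1/(xy^2)=o(1/x)$ and the second is at most $e^{1/8}/(3x)$. Hence $x'\ge2x$. For $\frac12\le x<y$, we have $\kappa\sinh xy\ge y^{-2}e^{y/2-1/8}$, and hence $y-x'=\mathcal O(y^3e^{-y/2})$. So $y-x=o(1)$ after $\mathcal O(\log\log K)$ iterations.

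*Two clusters.* While $y-x\le1$ and $y\ge y_0-1$, the affinities across the origin are at most $e^{-2(y_0-2)^2}=K^{-4+o(1)}$. Therefore

$$y'-x'\le y-x'\le\frac{2(y-x)}{K}+K^{-4+o(1)},\qquad y-y'\le\frac{y-x}{K}+K^{-4+o(1)}.$$

By induction, $y-x=o(1)$ and $y=y_0-o(1)$ up to iteration $N^3$. This proves part 2. ∎

Thus no fixed resolution makes merging safe for all datasets and all run lengths. This does not conflict with the experiments of Carreira-Perpiñán (2006), which stop at the first clustering.

## 4. Extrapolation of Phase 2

We show that low activity forces cluster structure, and that the motion of merged clusters is almost polynomial in $\tau$. Call a dataset *quiet* if $a(\mathbf X)\le2^{-12}$. This is our formal version of phase 2. By lemma 1, all but $\mathcal O(N^2L^4)$ of the iterates of GBMS are quiet.

**Lemma 2.** *If $\mathbf X$ is quiet and $|\mathbf x_m-\mathbf x_n|\le\frac14$, then $|\mathbf x'_m-\mathbf x'_n|\le\frac12|\mathbf x_m-\mathbf x_n|$ and $|\mathbf x_m-\mathbf x_n|\le\frac1{16}$.*

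*Proof.* Let $\mathbf z$ lie on the segment from $\mathbf x_m$ to $\mathbf x_n$. Put $d(\mathbf z)=\sum_ke^{-|\mathbf z-\mathbf x_k|^2/2}$ and $p(k|\mathbf z)=e^{-|\mathbf z-\mathbf x_k|^2/2}/d(\mathbf z)$. Jensen's inequality gives

$$\frac{d(\mathbf z)}{d_m}=\sum_k p(k|m)\,e^{(\mathbf z-\mathbf x_m)\cdot(\mathbf x_k-\mathbf x_m)-|\mathbf z-\mathbf x_m|^2/2}\ge e^{-|\mathbf v_m|/4-1/32},$$

where $|\mathbf v_m|\le2^{-6}$, and likewise for $n$. Moreover,

$$|\mathbf z-\mathbf x_k|^2\ge\min\bigl(|\mathbf x_m-\mathbf x_k|^2,|\mathbf x_n-\mathbf x_k|^2\bigr)-\tfrac1{64}.$$

Hence $p(k|\mathbf z)\le2p(k|m)+2p(k|n)$.

The Jacobian of $\mathbf z\mapsto\sum_kp(k|\mathbf z)\mathbf x_k$ is the posterior covariance. Its norm is at most

$$\sum_kp(k|\mathbf z)|\mathbf x_k-\mathbf x_m|^2\le6a(\mathbf X)+\tfrac14\le\tfrac12 .$$

This proves the contraction. The second claim follows because each of the two points moves by at most $2^{-6}$. ∎

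In a quiet dataset, then, each distance is either at most $\frac1{16}$ or more than $\frac14$. This partitions the points into *clusters*. Consecutive quiet datasets of an $\varepsilon$-run with $\varepsilon\le2^{-6}$ have the same clusters, because no distance changes by more than $\frac1{16}$.

To extrapolate, we use Newton's polynomial through $\mathbf X,F(\mathbf X),\dots,F^k(\mathbf X)$:

$$P_k(n)=\sum_{j=0}^k\binom nj\Delta^j,\qquad \Delta^j=\sum_{i=0}^j(-1)^{j-i}\binom ji F^i(\mathbf X).\tag{8}$$

**Lemma 3.** *Suppose that any two points of $\mathbf X$ coincide or are more than $\frac14$ apart, and that $a(\mathbf X)\le\alpha$ with $0<\alpha\le2^{-10}$. Put $\nu=\lceil\sqrt{\log_22N}\rceil$ and $J=\lfloor2^{-14}/(\nu\alpha)\rfloor$. Then, for $0\le n\le J$:*

1. *$\|F^n(\mathbf X)-P_k(n)\|\le2^{-k}$ for every $k\ge0$, and $\|F^n(\mathbf X)-\mathbf X\|\le\frac1{100}$;*
2. *if $a(\mathbf X)\ge\alpha/2$, then $a(F^n(\mathbf X))\ge\alpha/8$.*

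*Proof.* We may assume that the points do not all coincide. Let $r_{ml}=|\mathbf x_m-\mathbf x_l|$, let $u$ be the smallest nonzero distance, and let $N_m$ be the multiplicity of $\mathbf x_m$.

The posterior $p(\cdot|m)$ gives mass at most $16\alpha$ to points away from $\mathbf x_m$, so $d_m\le2N_m$. Evaluating (2) at the member of a closest pair with the smaller multiplicity gives $\alpha\ge\frac12u^2e^{-u^2/2}$. Thus $e^{-u^2/2}\le32\alpha\le\sqrt\alpha$, that is,

$$u^2\ge\log(1/\alpha).\tag{9}$$

*$F$ is close to the identity on a complex ball.* Put $\ell=4\sqrt{\log(N/\alpha)}\ge11$ and $\rho=1/(10\ell)$. Let $\Omega_s$ be the set of complex datasets $\mathbf Z$ that keep the coincidences of $\mathbf X$ and satisfy $\|\mathbf Z-\mathbf X\|\le s$. Extend $w_{ml}$ holomorphically, using the bilinear dot product.

On $\Omega_\rho$ the exponent of $w_{ml}$ changes by at most $2\rho r_{ml}+2\rho^2$. This is less than $\frac14$ if $r_{ml}\le\ell$. If $r_{ml}>\ell$, then $|w_{ml}(\mathbf Z)|\,r_{ml}^2\le e^{-r_{ml}^2/4}\le(\alpha/N)^4$. Hence

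$$\sum_l|w_{ml}(\mathbf Z)|\,r_{ml}^2\le e^{1/4}d_m\alpha+\alpha^4\le2d_m\alpha .$$

It follows that $|d_m(\mathbf Z)-N_m|\le2d_m\alpha/u^2\le d_m/4$, and so $d_m/4\le|d_m(\mathbf Z)|\le5d_m/4$. Thus $F$ is holomorphic near $\Omega_\rho$. Since $|\mathbf z_m-\mathbf z_l|\le2r_{ml}\le2r_{ml}^2/u$, we have

$$\|F(\mathbf Z)-\mathbf Z\|\le\eta:=16\alpha/u\qquad\text{on }\Omega_\rho .$$

By (9), $\ell\le6u\nu$. Therefore $\rho/\eta\ge1/(960\nu\alpha)$ and $J\le\rho/(4e\eta)$. In particular, the first $J$ iterates of $\mathbf X$ stay within $\rho<\frac1{100}$ of it.

*The differences are small.* Let $\varphi$ be holomorphic near $\Omega_s$, with $\|\varphi\|\le H$ on $\Omega_s$, and let $\eta\le t\le s\le\rho$. For $\mathbf Z\in\Omega_{s-t}$, the function

$$\zeta\mapsto\varphi\bigl(\mathbf Z+\zeta(F(\mathbf Z)-\mathbf Z)\bigr)-\varphi(\mathbf Z)$$

vanishes at 0 and is bounded by $2H$ on the disc $|\zeta|\le t/\eta$. By the Schwarz lemma, $\|\varphi\circ F-\varphi\|\le2H\eta/t$ on $\Omega_{s-t}$.

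For $1\le j\le J$, apply this $j$ times with $t=\rho/j$, starting from $\varphi(\mathbf Z)=\mathbf Z-\mathbf X$. We obtain $\|\Delta^j\|\le\rho\,(2j\eta/\rho)^j$. So for $1\le j\le n\le J$,

$$\binom nj\|\Delta^j\|\le\rho\Bigl(\frac{en}{j}\Bigr)^j\Bigl(\frac{2j\eta}{\rho}\Bigr)^j\le2^{-j}.$$

Since $F^n(\mathbf X)=\sum_{j\le n}\binom nj\Delta^j$ exactly, part 1 follows.

*The activity persists.* Take $m$ attaining the maximum in (2). The terms with $r_{ml}>\ell$ contribute at most $\alpha^4$ to it. Now pass from $\mathbf X$ to any real dataset in $\Omega_\rho$. In each remaining nonzero term, the weight is multiplied by at least $e^{-1/4}$, the distance by at least $0.99$, and the degree by at most $\frac54$. The new activity is thus at least $\frac12(\alpha/2-\alpha^4)\ge\alpha/8$. ∎

The length of a jump is thus about inversely proportional to the activity, so every full jump uses up a definite share of the total in (3).

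## 5. Extrapolated GBMS Algorithm

The algorithm of fig. 1**B** alternates the two lemmas of section 4. It iterates until the clusters have merged and then jumps.

**Theorem 3.** *Let $\mathbf X$ be any dataset and $B$ an integer with $B\ge16+\log_2NT$.*

1. *Extrapolated GBMS returns the last element of an $N2^{-B}$-run from $\mathbf X$. It uses $\mathcal O\bigl(B(1+S)\sqrt{\log N}\bigr)$ evaluations of $F$, each to $\mathcal O(B\log NT)$ binary places, where $S=\sum_{\tau<T}a(\mathbf X_\tau)\le A$ is the total activity of that run.*
2. *If $b\ge1$ and $B\ge b+3A+16+\log_2NT$, the output is within $2^{-b}$ of $\mathbf X^{(T)}$.*

*Consequently, for rational $\mathbf X$, the iterate $\mathbf X^{(T)}$ can be computed to within $2^{-b}$ in a number of bit operations polynomial in the length of $\mathbf X$, $b$ and $\log T$.*

*Proof. Accuracy.* Let $\mathbf X_\tau$ be the dataset held at time $\tau$. At the times skipped by a jump, let it be the corresponding exact iterate of the dataset from which the jump starts. An accelerated iteration has error at most $Nh$. A jump lands with error at most $2h\le Nh$, by lemma 3. So this is an $Nh$-run, and $Nh\le2^{-16}/T$. Lemma 1 gives $S\le A$, and theorem 1 gives part 2.

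*Number of rounds.* We claim that every round except the last accounts for at least $2^{-18}/\nu$ of $S$. This is clear if one of the $B+2$ datasets before and after its accelerated iterations is not quiet.

Suppose they are all quiet. Then they have the same clusters, and only points of the same cluster are linked. By lemma 2, an accelerated iteration takes a cluster of diameter $\delta$ to one of diameter at most $\delta/2+h/4$. After $B$ iterations the diameter is at most $h/2+2^{-B}/16\le h$. The next blurring step leaves it at most $5h/8$, so the cluster is merged into one point. Also $\alpha\le2^{-11}$. Hence the algorithm jumps.

The jump has the full length $J<T$, since the round is not the last. We must have $a(\mathbf X)\ge h$, because otherwise $\alpha\le2h$ and $\nu\le N$ would give $J\ge T$. So $a(\mathbf X)\ge\alpha/2$. By lemma 3, the $\max(J,1)$ datasets from the start of the jump onwards have total activity at least

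$$\max(J,1)\,\frac\alpha8\ge\frac{(J+1)\alpha}{16}\ge\frac{2^{-18}}{\nu}.$$

This proves the claim. Each time $\tau<T$ is charged by at most two rounds, so there are at most $1+2^{19}\nu S$ rounds. Each round evaluates $F$ at most $2B+1$ times.

*Arithmetic.* Accelerated iterations and the choice of $\alpha$ need $B+\mathcal O(1)$ binary places. In a jump, (8) amplifies errors in the iterates by at most $\sum_{j\le B}2^j\binom nj\le(2T+1)^B$. Since $a\le N$ for every dataset, the iterations that produce those iterates amplify rounding errors by at most $B(1+2N)^B$. So $\mathcal O(B\log NT)$ places suffice.

All points stay within a bounded distance of the initial convex hull, and all degrees are at least 1. For rational $r\ge0$, the value $e^{-r}$ can be computed to $k$ places in time polynomial in $k$ and the length of $r$. So each step takes polynomial time. Finally, $A=\mathcal O(N^6\log^2NT)$ whatever the diameter, so $B$ and the number of steps can be taken polynomial in $N$, $b$ and $\log T$. ∎

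Letting the horizon reach the end of phase 2 gives the entire trajectory.

**Corollary 4.** *For rational $\mathbf X$, in time polynomial in the length of $\mathbf X$, $L$ and $b$, one can divide $\{0,1,2,\dots\}$ into intervals and attach to each a polynomial in $\tau$ and a partition of the points, such that for every $\tau$ in the interval:*

1. *the polynomial is within $2^{-b}$ of $\mathbf X^{(\tau)}$;*
2. *if $\mathbf X^{(\tau)}$ is quiet, the partition is its set of clusters.*

*On the last, infinite interval the polynomial is a constant, which gives the limit of GBMS to within $2^{-b}$.*

*Proof.* We may assume $b\ge7$. Choose $T\ge e^{L^2/2}(b+1+\log L)$ with $\log T=\mathcal O(L^2+\log b)$. By Cheng's contraction, $\operatorname{diam}\mathbf X^{(T)}\le2^{-b-1}$, so all later iterates are within $2^{-b-1}$ of $\mathbf X^{(T)}$.

Run the algorithm for $b+2$ bits. Use one interval for each accelerated iteration, one for each jump, and one for $\tau\ge T$. Attach the computed polynomial (8) to a jump, and the stored dataset to any other interval. Part 1 follows from theorem 1 and lemma 3.

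By the same results, $\mathbf X^{(\tau)}$ is within $2^{-7}+\frac1{100}<\frac1{40}$ of the dataset stored at the start of its interval. Take the connected components of that dataset at distance $\frac18$. By lemma 2 they are the clusters of $\mathbf X^{(\tau)}$ whenever it is quiet. ∎

| | GBMS, accelerated GBMS | Extrapolated GBMS, $b$ bits |
|---|---|---|
| Up to iteration $T$ | $T$ | $\mathcal O\bigl(A(A+b+\log T)\sqrt{\log N}\bigr)$ |
| Up to convergence | $\Omega(e^{L^2/2}/L^2)$ | $\mathcal O\bigl(N^2L^4(N^2L^4+b)\sqrt{\log N}\bigr)$ |

*Table 1.* Worst-case number of evaluations of $F$.

The bounds improve once phase 1 has produced large merged clusters. If every point has multiplicity at least $\pi N$, then $a\le Q/(\pi N)^2$. The algorithms preserve coincidences, and so do the segments along which the Lipschitz bound is used in theorem 1. From such a dataset, $A$ can therefore be replaced by $CL^4/\pi^2$ in (6) and theorem 3. For a fixed number of comparable clusters, the number of evaluations then depends on $N$ only through logarithms.

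## 6. Discussion

Earlier accelerations of GBMS are of two kinds. Some lower the cost of an iteration, by merging (Carreira-Perpiñán, 2006) or by fast summation (Greengard & Strain, 1991). Others alter the iteration, by filtering the affinity matrix (Carreira-Perpiñán, 2008) or by increasing the bandwidth (Brugnone et al., 2019). We know of none that follows the original trajectory at a cost polylogarithmic in its length.

The closest result to theorem 1 is that of Ganguly and Sengupta (2026), who prove stability uniformly in time for compactly supported data by using the contraction of the diameter. That argument gives an amplification factor independent of $N$ but doubly exponential in $L^2$. Ours depends on $N$, but its logarithm is polynomial, which is what an algorithm needs.

Several ingredients come from earlier work. The function $E$ is the objective of Cheng (1995), and its ascent is studied by Yamasaki and Tanaka (2024), who also prove cubic convergence results for finite datasets. Summing the lengths of interactions over all time follows the total $s$-energy of Chazelle (2011). The mechanism in theorem 2 is a delayed loss of stability (Neishtadt, 1987).

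Damping fast variables and then extrapolating slow ones is the idea of projective integration (Gear & Kevrekidis, 2003). Bounds on the finite differences of an analytic map near the identity, like the one inside lemma 3, are used by Gelfreich and Vieiro (2024), following Neishtadt (1984). Braverman (2006) computed distant iterates near a parabolic fixed point in time polynomial in the logarithm of their index. These techniques are local. The point of theorem 3 is that every GBMS trajectory is covered by polynomially many such local pieces, and that polynomially many bits are enough to join them.

The constants in fig. 1**B** were chosen for simple proofs, and we have run no experiments. If only the first clustering is wanted, or the data span just a few bandwidths, there is little to skip and accelerated GBMS should be preferred. Three questions remain open: the gap between theorems 1 and 2 when $L$ is large; whether the limit can be computed in time polynomial in $\log L$; and whether theorem 3 holds when multiplicities are written in binary, so that $N$ is exponential in the input length.

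## 7. Conclusion

The slow phase of GBMS can last exponentially long, but following it takes only polynomial work. Merging collapsed clusters leaves a map close to the identity, whose distant iterates can be extrapolated from its first few. The total activity bounds both the number of extrapolations and the precision they require. A resolution of $\Omega(N^2)$ bits is needed for merging in the worst case, and polynomially many bits always suffice. One can therefore compute every phase-2 clustering that GBMS visits at a given bandwidth and choose among them afterwards.

## References

Braverman, M. (2006). Parabolic Julia sets are polynomial time computable. *Nonlinearity, 19*. arXiv:math/0505036.

Brugnone, N., et al. (2019). Coarse graining of data via inhomogeneous diffusion condensation. *IEEE Int. Conf. Big Data*.

Carreira-Perpiñán, M. Á. (2006). Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML 2006*.

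Carreira-Perpiñán, M. Á. (2008). Generalised blurring mean-shift algorithms for nonparametric clustering. *CVPR 2008*.

Chazelle, B. (2011). The total $s$-energy of a multiagent system. *SIAM J. Control Optim., 49*, 1680–1706.

Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI, 17*, 790–799.

Fukunaga, K., & Hostetler, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory, 21*, 32–40.

Ganguly, S., & Sengupta, A. M. (2026). Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942.

Gear, C. W., & Kevrekidis, I. G. (2003). Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. *SIAM J. Sci. Comput., 24*, 1091–1106.

Gelfreich, V., & Vieiro, A. (2024). On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188.

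Greengard, L., & Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput., 12*, 79–94.

Huguet, G., Tong, A., Rieck, B., Huang, J., Kuchroo, M., Hirn, M., Wolf, G., & Krishnaswamy, S. (2022). Time-inhomogeneous diffusion geometry and topology. arXiv:2203.14860.

Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech., 48*, 133–139.

Neishtadt, A. I. (1987). Persistence of stability loss for dynamical bifurcations, I. *Differential Equations, 23*.

Yamasaki, R., & Tanaka, T. (2024). Convergence analysis of blurring mean shift. arXiv:2402.15146.
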